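# Known versus estimated Hermite coefficients: from nonparametric to parametric density estimation on ℝ

Claude

*Autonomous unpublished manuscript*

**Abstract** The projection estimator of a density on the first $m$ Hermite functions has a variance of order $\sqrt m/n$. We ask whether $\sqrt m$ is a true dimension: if somewhat more than $\sqrt m$ of the coefficients are known, can the noise be removed from the others? The answer is yes, and the threshold is sharp. Suppose that about $m^\beta$ well spread coefficients among the first $m$ are known, with $1/2\le\beta\le1$, and set $d=1-(2\beta-1)(s-1/2)$. The minimax $\mathbb L^2$-risk on a Sobolev-Hermite ball of regularity $s>1/2$ is of order $n^{-2s/(2s+d)}$, $\sqrt{\log n}/n$ or $1/n$, according as $d$ is positive, zero or negative. One estimator attains these rates without knowledge of $s$. The same rates are optimal for Hermite expansions with suitable gaps. In particular, self-reciprocal densities can be estimated at the rate $1/n$ if and only if $s>3/2$.

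## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with unknown density $f\in\mathbb L^2(\mathbb R)$. Estimation of $f$ by a truncated Hermite series goes back to Schwartz (1967) and Walter (1977). Belomestny et al. (2019) showed that the variance of the estimator with $m$ terms is of order $\sqrt m/n$ rather than $m/n$. They deduced the rate $n^{-2s/(2s+1)}$ on Sobolev-Hermite balls. Their moment condition was later removed (Comte and Lacour 2023), and matching lower bounds are given in Comte et al. (2020).

Belomestny et al. (2019) interpret $\sqrt m$ as the dimension of the problem. We ask whether this can be taken literally. If the errors on $m$ empirical coefficients have only $\sqrt m$ degrees of freedom, then the true values of a vanishing proportion of the coefficients should allow us to correct all the others. Nothing of the kind happens for the trigonometric basis on an interval, where the empirical coefficients are uncorrelated under the uniform density.

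We therefore assume that the Hermite coefficients of $f$ are known on a given set $Z\subset\mathbb N$. The main case is that they are known to be zero, which means that some Hermite functions have been deleted from the model. We prove that $O(\sqrt m)$ known coefficients among the first $m$ never improve the rate. If $m^\beta$ well spread coefficients are known, with $\beta>1/2$, the rate becomes parametric as soon as $s>1/2+1/(2\beta-1)$. For instance, deleting about $m^{3/4}$ of the first $m$ functions from a ball of regularity $3$ changes the minimax rate from $n^{-6/7}$ to $n^{-1}$. Yet the order of the metric entropy is unchanged, and the usual projection estimator gains nothing in rate.

The closest earlier work concerns density estimation under finitely many moment constraints (Chen 1997; Oryshchenko and Smith 2019). There the gain is of second order and the rate is unchanged. Our correction uses control variates, and Portier and Segers (2019) showed that a growing number of control variates can accelerate Monte Carlo integration. Parametric rates for densities are known under other structures, such as convolutions (Frees 1994). The principle that known transform coefficients can cancel a localized noise is familiar in signal processing (Wolf 1983). We know of no earlier minimax result for Hermite expansions with prescribed coefficients, or for self-reciprocal densities.

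Section 2 defines the corrected estimators, bounds their risk and gives a data-driven choice of the dimension. Section 3 contains the minimax rates, first for known coefficients and then for expansions with gaps. Section 4 concludes, and all proofs are in Sect. 5.

## 2 Corrected projection estimators on the Hermite basis

### 2.1 Hermite basis

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$, $f^*(t)=\int e^{itx}f(x)dx$, and $B_k=\{2^k,\dots,2^{k+1}-1\}$. Constants in $\lesssim$ and $\asymp$ may depend on $Z$ and on the fixed parameters $\beta,r,s,L$ introduced below, but not on $n$, $f$, $x$ or the running indices.

Let $h_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2}$, $j\ge0$, be the orthonormal Hermite functions. Set $a_j(f)=\int fh_j$, and let $f_m$ be the projection of $f$ on $S_m=\mathrm{span}(h_0,\dots,h_{m-1})$. We have $h_j^*=\sqrt{2\pi}\,i^jh_j$ and

$$xh_j=\sqrt{\tfrac{j+1}2}\,h_{j+1}+\sqrt{\tfrac j2}\,h_{j-1},\qquad h_j'=\sqrt{\tfrac j2}\,h_{j-1}-\sqrt{\tfrac{j+1}2}\,h_{j+1}.\tag{1}$$

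The classical bounds for Hermite functions (Askey and Wainger 1965; Markett 1984, p. 190) imply that, for some $c_0>0$,

$$h_j^2(x)\lesssim(1+|2j+1-x^2|)^{-1/2}\ \text{ for all }x,\qquad |h_j(x)|\lesssim e^{-c_0x^2}\ \text{ if }x^2>2(2j+1).\tag{2}$$

Summing the first bound gives

$$\sup_x\sum_{j<m}h_j^2(x)\lesssim\sqrt m,\qquad\text{hence}\quad\|t\|_\infty\lesssim m^{1/4}\|t\|\ \text{ for }t\in S_m.\tag{3}$$

### 2.2 Corrected estimator and risk bound

The set $Z$ and the numbers $a_j(f)$, $j\in Z$, are given. Fix $\beta\in[1/2,1]$ and put $\gamma=2\beta-1$. Upper bounds use the first of the following assumptions, and lower bounds use the second.

**(A1)** There are integers $D_k\lesssim2^{k(1-\beta)}$ such that, for large $k$, any $D_k$ consecutive integers of $[2^k,2^{k+2})$ include an even and an odd element of $Z$.

**(A2)** There is $c\in(0,1]$ such that, for large $k$, the set $B_k\setminus Z$ contains at least $c2^{k\beta}$ disjoint runs, each made of at least $c2^{k(1-\beta)}$ consecutive even integers.

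For $\beta<1$, (A2) holds whenever $|Z\cap[0,m]|\lesssim m^\beta$. Indeed, if the even integers of $B_k$ are cut into runs of length $\lceil c2^{k(1-\beta)}\rceil$ with $c$ small, then $Z$ meets fewer than half of them. Thus both assumptions hold for
$$Z=\{\lfloor i^{1/\beta}\rfloor,\ \lfloor i^{1/\beta}\rfloor+1:\ i\ge1\}.$$
They hold with $\beta=1$ for $Z=\mathbb N\setminus4\mathbb N$.

Let $\hat a_j=n^{-1}\sum_ih_j(X_i)$. For $z\in Z$ the error $\hat a_z-a_z(f)$ is observed. We extrapolate these errors as a function of the index, and subtract the result from $\hat a_j$.

Assume (A1). Fix an integer $r$ with $2r\gamma>1$, or $r=1$ if $\gamma=0$. Fix $k_0$ such that, for $k\geq k_0$, (A1) applies and $2rD_k\le2^k$. For $j\in B_k$, $k\ge k_0$ and $1\le l\le r$, let $z_l=z_l(j)$ be the smallest element of $Z$ with the parity of $j$ in
$$[\,j+2(l-1)D_k,\ j+(2l-1)D_k).$$
Define

$$\lambda_{j,l}=(-1)^{(z_l-j)/2}\prod_{l'\ne l}\frac{j-z_{l'}}{z_l-z_{l'}},\qquad \tilde a_j=\hat a_j-\sum_{l=1}^r\lambda_{j,l}\big(\hat a_{z_l}-a_{z_l}(f)\big),\qquad \psi_j=h_j-\sum_{l=1}^r\lambda_{j,l}h_{z_l}.\tag{4}$$

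The nodes are more than $D_k$ apart, so $|\lambda_{j,l}|\le(2r)^{r-1}$. For $j<2^{k_0}$, set $\tilde a_j=\hat a_j$ and $\psi_j=h_j$.

Each $\tilde a_j$ is unbiased, with variance $\mathrm{Var}(\psi_j(X_1))/n$. Therefore the estimator $\tilde f_m=\sum_{j<m}\tilde a_jh_j$ satisfies

$$\mathbb E\|\tilde f_m-f\|^2\le\|f-f_m\|^2+\frac{W_m}n,\qquad W_m=\mathbb E\sum_{j<m}\psi_j^2(X_1).\tag{5}$$

**Proposition 1** *Assume (A1) and set $R_k=2^{k/2}/D_k$. For $k\ge k_0$ and all $x$,*

$$\sum_{j\in B_k}\psi_j^2(x)\lesssim2^{k/2}\min\Big\{1,\Big(\frac{1+|x|}{R_k}\Big)^{2r}\Big\}.\tag{6}$$

*Hence $W_m\lesssim\sqrt m$. If $\gamma>0$, then $W_m\lesssim\mathbb E\min\{\sqrt m,(1+|X_1|)^{1/\gamma}\}$.*

So the noise left in the block $B_k$ comes essentially from the observations larger than $R_k$ in absolute value. If these are rare enough, the series need not be truncated at all.

**Theorem 1** *Assume (A1) with $\beta>1/2$. Let $f\in\mathbb L^2(\mathbb R)$ be any density with $\mathbb E|X_1|^{1/\gamma}<\infty$. Then $\tilde f_\infty=\sum_{j\ge0}\tilde a_jh_j$ converges almost surely in $\mathbb L^2(\mathbb R)$. It is an unbiased estimator of $f$, and*

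$$\mathbb E\|\tilde f_\infty-f\|^2\lesssim\frac{\mathbb E(1+|X_1|)^{1/\gamma}}n.$$

No smoothness is assumed here. We shall see that, under (A2), the order $1/\gamma$ of the moment cannot be lowered.

### 2.3 Model selection

To choose $m$ we use the hold-out method (see Massart 2007). For this purpose, the estimators $\tilde f_m$ are computed from the first $\lceil n/2\rceil$ observations, and $P'$ is the empirical distribution of the others. Let $\mathcal M_n$ be the set of powers of two in $[2,n^2]$, with largest element $m_n$. Set

$$\hat m=\arg\min_{m\in\mathcal M_n}\Big\{\|\tilde f_m\|^2-2\int\tilde f_m\,dP'+\mathrm{pen}(m)\Big\},\qquad\mathrm{pen}(m)=\frac{\sqrt{\log n}}n\,\mathbf 1_{m<m_n}.$$

This penalty favours the *largest* model. That model is the right one in the parametric case, where no logarithmic loss can be afforded.

**Theorem 2** *Assume (A1) and let $f$ be bounded. For $n\ge2$ and a numerical constant $C$,*

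$$\mathbb E\|\tilde f_{\hat m}-f\|^2\le\min_{m\in\mathcal M_n}\Big\{3\|f-f_m\|^2+6\frac{W_m}n+4\,\mathrm{pen}(m)\Big\}+\frac{C(1+\|f\|_\infty)^3}n.$$

## 3 Comparison of rates of convergence and discussion

### 3.1 Sobolev-Hermite regularity

Throughout, $s>1/2$ and $L>0$. Let

$$\mathcal D^s(L)=\Big\{f\in\mathbb L^2(\mathbb R):\ f\ge0,\ \int f=1,\ \sum_{j\ge0}j^sa_j^2(f)\le L\Big\}.$$

Uniformly over this class,

$$\|f-f_m\|^2\le Lm^{-s},\qquad\|f\|_\infty\lesssim1,\qquad\int(1+|x|)^{2s}f^2(x)dx\lesssim1.\tag{7}$$

The second bound follows from $|a_0(f)|\le\|h_0\|_\infty$ and from (3) applied to each block $B_k$. The third follows from the inequality $\int(1+|x|)^{2s}f^2\lesssim\sum_j(j+1)^sa_j^2(f)$, which holds by (1) for integer $s$ and by interpolation in general (see Bongioanni and Torrea 2006).

### 3.2 Rates of convergence

Define
$$\mathcal R_n(Z)=\inf_{\hat f}\sup_{f\in\mathcal D^s(L)}\mathbb E\|\hat f-f\|^2,$$
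where $\hat f$ may depend on the sample and on $(a_j(f))_{j\in Z}$. Put

$$d=1-(2\beta-1)\Big(s-\frac12\Big),\qquad r_n(s,\beta)=\begin{cases}n^{-2s/(2s+d)}&\text{if }d>0,\\ \sqrt{\log n}/n&\text{if }d=0,\\ 1/n&\text{if }d<0.\end{cases}$$

**Theorem 3** *Let $\beta\in[1/2,1]$ and let $n$ be large enough.*

(i) *Under (A1), $\sup_{f\in\mathcal D^s(L)}\mathbb E\|\tilde f_{\hat m}-f\|^2\lesssim r_n(s,\beta)$.*

(ii) *Under (A2), $\mathcal R_n(Z)\gtrsim r_n(s,\beta)$.*

The estimator depends on neither $s$ nor $L$. For $d>0$, the rate is the classical one in a space of fractional dimension $d$.

Theorem 3 also shows that the moment in Theorem 1 is of the right order. If $0<q<1/\gamma$, take $s=1/2+1/\gamma$. By (7), $\mathbb E|X_1|^q$ is bounded on $\mathcal D^s(L)$, while $n\mathcal R_n(Z)\to\infty$ under (A2).

The next statement answers the question of the introduction.

**Corollary 1** (i) *If $|Z\cap[0,m]|=O(\sqrt m)$, then $\mathcal R_n(Z)\asymp n^{-2s/(2s+1)}$.*

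(ii) *If the distance from $j$ to the next element of $Z$ with the same parity is $o(\sqrt j)$, then $\mathcal R_n(Z)=o(n^{-2s/(2s+1)})$.*

### 3.3 Rates of convergence for expansions with gaps

We now consider the ordinary statistical model

$$\mathcal D_Z^s(L)=\{f\in\mathcal D^s(L):\ a_j(f)=0\text{ for all }j\in Z\}.$$

The upper bounds apply to it. The lower bound needs a further argument, because gaps together with positivity could leave very few densities. We treat two cases.

**(a) Self-reciprocal densities.** Take $Z=\mathbb N\setminus4\mathbb N$ and $\beta=1$. The constraint is then $f^*=\sqrt{2\pi}f$. The standard Gaussian density and the density $1/(\sqrt{2\pi}\cosh(x\sqrt{\pi/2}))$ are classical examples; see Schladitz and Engelbert (1995) for others. With $r=1$ and $D_k=4$, and apart from finitely many initial terms, the corrected estimator is simply

$$\tilde f_m=\sum_{4i<m}(\hat a_{4i}+\hat a_{4i+2})\,h_{4i}.$$

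**(b) Sparse random gaps.** Let $1/2\le\beta<1$ and $\Delta_k=2^{\lceil(1-\beta)k\rceil}$. Whenever $\Delta_k\ge4$, cut $B_k$ into cells of $\Delta_k$ consecutive integers. In each cell, independently, draw one even and one odd integer uniformly. The set $Z$ of drawn integers always satisfies (A1) and (A2). It is drawn once and then regarded as fixed and known.

**Theorem 4** *In case (a), and for almost every $Z$ in case (b),*

$$\inf_{\hat f}\sup_{f\in\mathcal D_Z^s(L)}\mathbb E\|\hat f-f\|^2\asymp r_n(s,\beta).$$

*In particular, the minimax rate for self-reciprocal densities is $n^{-4s/(2s+3)}$ if $1/2<s<3/2$, $\sqrt{\log n}/n$ if $s=3/2$, and $1/n$ if $s>3/2$.*

These rates are not due to a smaller model, and they are not obtained by dropping the deleted functions from the usual estimator.

**Proposition 2** *In the setting of Theorem 4, the $\varepsilon$-entropies of $\mathcal D_Z^s(L)$ and $\mathcal D^s(L)$ in $\mathbb L^2(\mathbb R)$ are both of order $\varepsilon^{-2/s}$ as $\varepsilon\to0$. Moreover,*

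$$\inf_m\sup_{f\in\mathcal D_Z^s(L)}\mathbb E\Big\|\sum_{j<m,\,j\notin Z}\hat a_jh_j-f\Big\|^2\asymp n^{-2s/(2s+1)}.$$

This contrasts with rich classes of densities on a compact set that are bounded above and away from zero. For those, the order of the entropy determines the $\mathbb L^2$-rate (Yang and Barron 1999).

## 4 Concluding remarks

The quantity $\sqrt m$ in the variance of the Hermite estimator counts degrees of freedom in an operational sense. It is the number of coefficients beyond which exact knowledge starts to remove the noise from the others. The empirical coefficients of functions that are absent from the expansion should therefore be kept, since they measure the errors on their neighbours.

Our results give orders of magnitude, not exact constants, and we have not determined the rates for $s\le1/2$. Theorem 3 covers every set satisfying (A1) and (A2). When the known values are all zero, the lower bound is proved only in cases (a) and (b).

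## 5 Proofs

We use the sign-corrected functions $g_j=(-1)^{\lfloor j/2\rfloor}h_j$. For them, (1) reads

$$xg_j=(-1)^j\Big(\sqrt{\tfrac{j+1}2}\,g_{j+1}-\sqrt{\tfrac j2}\,g_{j-1}\Big),\qquad g_j'=(-1)^{j+1}\Big(\sqrt{\tfrac{j+1}2}\,g_{j+1}+\sqrt{\tfrac j2}\,g_{j-1}\Big).\tag{8}$$

### 5.1 Proof of Proposition 1 and Theorem 1

For a sequence $(u_j)$, write $\delta u_j=u_{j+2}-u_j$.

**Lemma 1** *For each integer $q\ge0$ there is $C_q$ such that, for all $j$ and $x$,*

$$|\delta^qg_j(x)|\le C_q\Big(\frac{1+|x|}{\sqrt{j+1}}\Big)^q\sum_{i=j}^{j+2q}|h_i(x)|.$$

*Proof* The case $q=0$ is trivial. The first identity in (8), at index $j+1$, gives

$$\delta g_j=\mu_jg_j+(-1)^{j+1}x\,\mu_j'\,g_{j+1},\qquad\mu_j=\sqrt{\tfrac{j+1}{j+2}}-1,\quad\mu'_j=\sqrt{\tfrac2{j+2}}.$$

Let $\tau=(1+|x|)/\sqrt{j+1}$, so that $\tau\ge1/(j+1)$. For each fixed $p\geq0$,
$$|\delta^p\mu_j|\lesssim(j+1)^{-p-1}\le\tau^{p+1},\qquad|x\,\delta^p\mu_j'|\lesssim|x|(j+1)^{-p-1/2}\le\tau^{p+1}.$$
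Apply $\delta^q$ to the identity for $\delta g_j$. Since $\delta$ preserves parity, the sign $(-1)^{j+1}$ factors out. The Leibniz rule
$$\delta^q(u_jv_j)=\sum_{p=0}^q\binom qp(\delta^pu_j)(\delta^{q-p}v_{j+2p})$$
and the bounds of orders $0,\dots,q$ then give the bound of order $q+1$. □

Fix $k\ge k_0$ and $j\in B_k$, and write $D=D_k$. For $p\ge0$, the discrete Taylor formula is

$$g_{j+2p}=\sum_{q=0}^{r-1}\binom pq\delta^qg_j+\sum_{q=0}^{p-r}\binom{p-1-q}{r-1}\delta^rg_{j+2q}.$$

By (4), $(-1)^{\lfloor j/2\rfloor}\psi_j$ is the error at $p=0$ of the Lagrange interpolation of $p\mapsto g_{j+2p}$ at the nodes $(z_l-j)/2<rD$. The first sum above is a polynomial in $p$ of degree less than $r$, so it is reproduced exactly. As the weights are bounded, Lemma 1 gives

$$|\psi_j(x)|\lesssim D^{r-1}\sum_{q<rD}|\delta^rg_{j+2q}(x)|\lesssim\Big(\frac{1+|x|}{R_k}\Big)^r\frac1D\sum_{i=j}^{j+4rD}|h_i(x)|.$$

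Square, apply the Cauchy–Schwarz inequality and sum over $j\in B_k$. Only indices $i<2^{k+2}$ occur, each $O(D)$ times. By (3),
$$\sum_{j\in B_k}\psi_j^2(x)\lesssim2^{k/2}\big((1+|x|)/R_k\big)^{2r}.$$

For the other half of (6), use $\psi_j^2\lesssim\max_{j\le i\le j+2rD}h_i^2$. If $|2j+1-x^2|>8rD$, then (2) bounds this maximum by a multiple of $(1+|2j+1-x^2|)^{-1/2}$. The sum of these bounds over $B_k$ is $O(2^{k/2})$. There are $O(D)=O(2^{k/2})$ other indices, and each contributes $O(1)$. This proves (6), and $W_m\lesssim\sqrt m$ follows.

If $\gamma>0$, then $R_k\gtrsim2^{k\gamma/2}$ and $r\gamma>1/2$. For $y=1+|x|$, splitting the series at $2^{k\gamma/2}=y$ gives

$$\sum_{j\ge0}\psi_j^2(x)\lesssim1+\sum_{k\ge0}2^{k/2}\min\{1,y^{2r}2^{-kr\gamma}\}\lesssim y^{1/\gamma}.$$

This completes the proof of Proposition 1. It also shows that $\mathbb E\sum_j(\tilde a_j-a_j(f))^2\lesssim\mathbb E(1+|X_1|)^{1/\gamma}/n$. Since $\sum_ja_j^2(f)<\infty$ and each $\tilde a_j$ is unbiased, Theorem 1 follows. □

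### 5.2 Proof of Theorem 2

Let $\nu(t)=\int t\,dP'-\int tf$ and fix $m\in\mathcal M_n$. Let $t_{m'}$ be $\tilde f_{m'}-\tilde f_m$ divided by its norm, or $0$ if this difference vanishes. By definition of $\hat m$,

$$\|\tilde f_{\hat m}-f\|^2\le\|\tilde f_m-f\|^2+\mathrm{pen}(m)-\mathrm{pen}(\hat m)+2\nu(\tilde f_{\hat m}-\tilde f_m).$$

The last term is at most $\frac12\|\tilde f_{\hat m}-f\|^2+\frac12\|\tilde f_m-f\|^2+4\nu^2(t_{\hat m})$. If $m'\ne m$, then $\mathrm{pen}(m)+\mathrm{pen}(m')\ge\pi_n:=\sqrt{\log n}/n$. Hence

$$\|\tilde f_{\hat m}-f\|^2\le3\|\tilde f_m-f\|^2+4\,\mathrm{pen}(m)+2\sum_{m'\in\mathcal M_n}\big(4\nu^2(t_{m'})-\pi_n\big)_+.$$

We have $\int t_{m'}^2f\le\|f\|_\infty$, and (3) gives $\int t_{m'}^6f\lesssim n^2\|f\|_\infty$. Conditionally on the first half of the sample, Rosenthal's inequality yields

$$\mathbb E\,\nu^6(t_{m'})\lesssim n^{-3}\Big(\int t_{m'}^2f\Big)^3+n^{-5}\int t_{m'}^6f\lesssim\frac{(1+\|f\|_\infty)^3}{n^3}.$$

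Now $(y-\pi_n)_+\le y^3/\pi_n^2$ for $y\ge0$, and $|\mathcal M_n|\lesssim\log n$. So the expectation of the last sum is $\lesssim(1+\|f\|_\infty)^3/n$. We conclude by (5), applied with $\lceil n/2\rceil$ observations. □

### 5.3 Proof of Theorem 3(i)

If $\gamma=0$, then $d=1$ and $W_m\lesssim m^{d/2}$. If $\gamma>0$, then Proposition 1, (7) and the Cauchy–Schwarz inequality give

$$W_m^2\lesssim\int_1^\infty\min(m,y^{2/\gamma})\,y^{-2s}dy\lesssim\int_1^{m^{\gamma/2}}y^{2d/\gamma-1}dy+m^d.$$

For $m\geq2$, $W_m$ is thus bounded by a multiple of $m^{d/2}$, $\sqrt{\log m}$ or $1$, according to the sign of $d$. If $d>0$, apply Theorem 2 with $m\asymp n^{2/(2s+d)}$, which is allowed since $2s+d>1$. If $d\le0$, apply it with $m=m_n$, for which $m_n^{-s}\lesssim1/n$ and $\mathrm{pen}(m_n)=0$. □

### 5.4 Perturbations avoiding $Z$

Set $A=s+3/2$ and $\rho_k=2^{k\gamma/2}$. The second step of the next proof adapts a Gaussian measure argument of Gluskin (1989).

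**Lemma 2** *Assume (A2). For large $k$ there is a finite set $\mathcal U_k\subset\mathrm{span}(h_j:j\in B_k\setminus Z)$ with $\log|\mathcal U_k|\gtrsim2^{k\beta}$, such that for all distinct $u,v\in\mathcal U_k$,*

$$\int u=0,\qquad|u(x)|\le(1+|x|/\rho_k)^{-A}\ \text{ for all }x,\qquad\|u-v\|^2\gtrsim\rho_k.$$

*Proof* Write $m=2^k$ and $\rho=\rho_k$.

*Step 1: localized orthonormal functions.* By (A2), there are $N=\lceil cm^\beta\rceil$ disjoint runs $\{j_i,j_i+2,\dots,j_i+2D-2\}$ of even integers in $B_k\setminus Z$, with $D=\lceil cm^{1-\beta}\rceil$. Fix a smooth function $\kappa$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Let $w_i(t)=\kappa((t-j_i+1)/(2D))$.

For a parity $\epsilon\in\{0,1\}$, put $T_\epsilon w=\sum_{j\equiv\epsilon\ (2)}w(j)g_j$. The function $T_0w_i$ involves only the $i$-th run, and $\|T_0w_i\|^2\ge D/3$. Thus the functions $e_i=T_0w_i/\|T_0w_i\|$ are orthonormal.

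By (8), up to a global sign, $xT_\epsilon w$ equals $T_{1-\epsilon}w^-$ and $(T_\epsilon w)'$ equals $T_{1-\epsilon}w^+$, where

$$w^\pm(t)=\sqrt{t/2}\;w(t-1)\pm\sqrt{(t+1)/2}\;w(t+1).$$

Suppose that $w$ is supported in $[m/2,3m]$ and that $|w^{(l)}|\le C_lMD^{-l}$ for all $l\geq 0$. Then $w^+$ satisfies bounds of the same form with $M\sqrt m$ in place of $M$. Moreover,

$$w^-(t)=\sqrt{t/2}\,\big(w(t-1)-w(t+1)\big)-\big(\sqrt{(t+1)/2}-\sqrt{t/2}\big)w(t+1)$$

satisfies them with $M(\sqrt m/D+m^{-1/2})\lesssim M\rho$. Each operation widens the support by one on each side. By iteration, for each fixed integer $q\ge0$,

$$|x|^q\big(|e_i(x)|+m^{-1/2}|e_i'(x)|\big)\lesssim\rho^qD^{-1/2}\sum_{j\in J_i}|h_j(x)|,\qquad J_i=[j_i-q-2,\ j_i+2D+q].$$

The intervals $J_i$ have length $O(D)$ and bounded overlap. Use the Cauchy–Schwarz inequality and (3), once with $q=0$ and once with $q=\lceil A+1\rceil$. This gives

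$$\sum_{i=1}^N\big(e_i^2(x)+e_i'(x)^2/m\big)\lesssim\sqrt m\,(1+|x|/\rho)^{-2A-2}.\tag{9}$$

*Step 2: packing.* Let $E$ be the space of functions with zero integral in the span of the $e_i$. Its dimension $N'$ is at least $N-1$. Let $U$ be a standard Gaussian vector of $(E,\|\cdot\|)$. Then $\mathbb E(U(x)^2+U'(x)^2/m)$ is at most the left side of (9).

For $l\in\mathbb Z$, let $I_l=[l/\sqrt m,(l+1)/\sqrt m]$. On this interval $1+|x|/\rho\asymp1+|l|m^{-\beta}$. Since $\sup_{I_l}U^2\le2\sqrt m\int_{I_l}(U^2+U'^2/m)$, we get

$$\mathbb E\sup_{I_l}U^2\lesssim\sqrt m\,(1+|l|m^{-\beta})^{-2A-2}.$$

Consider the closed symmetric convex sets
$$\mathcal C_l=\{u\in E:\ |u(x)|\le Km^{1/4}(1+|x|/\rho)^{-A}\text{ on }I_l\}.$$
For a large constant $K$, Markov's inequality gives $q_l:=\mathbb P(U\notin\mathcal C_l)\le\frac12(1+|l|m^{-\beta})^{-2}$.

The Gaussian correlation inequality (Royen 2014) states that a centred Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. So $\mathcal C=\bigcap_l\mathcal C_l$ satisfies

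$$\mathbb P(U\in\mathcal C)\ge\exp\Big(-2\sum_lq_l\Big)\ge e^{-4m^\beta}\ge e^{-C_1N'}$$

for a constant $C_1$. Bounding the Gaussian density by its maximum, any ball of radius $\theta\sqrt{N'}$ has probability at most $(\theta\sqrt e)^{N'}$. Take $\theta=e^{-C_1-3/2}$. The balls of this radius centred at a maximal $\theta\sqrt{N'}$-separated subset of $\mathcal C$ cover $\mathcal C$. That subset therefore has at least $e^{N'}$ points. Dividing them by $Km^{1/4}$ gives $\mathcal U_k$, because $N'/\sqrt m\asymp\rho$. □

### 5.5 Positive functions with prescribed tails

Call $b:[1,\infty)\to(0,\infty)$ a *profile* if

$$(x/y)^{A}\le\frac{b(y)}{b(x)}\le(x/y)^{s-1/2}\quad(1\le x\le y),\qquad\int_1^\infty y^{2s}b^2(y)dy\le2.\tag{10}$$

**Lemma 3** *For each profile $b$ there is $G\in\mathbb L^2(\mathbb R)$ such that*

$$G(x)\ge b(1+|x|),\qquad\int G\lesssim1,\qquad\sum_jj^sa_j^2(G)\lesssim1,$$

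*with constants independent of $b$. In case (a), and for almost every $Z$ in case (b), one can also require $a_j(G)=0$ for all $j\in Z$.*

*Proof* It is enough to obtain $G(x)\gtrsim b(1+|x|)$, and then to multiply by a constant.

*Step 1: no constraint.* Put $b_k=b(2^{k/2})$. By (10), $\sum_{k\geq0}2^{k(s+1/2)}b_k^2\lesssim1$. As $s>1/2$, the Cauchy–Schwarz inequality gives $\sum_k2^{k/2}b_k\lesssim1$ and $\int b\lesssim1$. Define

$$G_0(x)=\sum_{l\ge1}b_l\exp(-x^2/2^{l+1}).$$

Then $\int G_0\lesssim1$. Keeping only the term with $2^{(l-1)/2}\le1+|x|<2^{l/2}$ shows that $G_0(x)\gtrsim b(1+|x|)$.

Let $\omega_j=\sqrt{2\pi}\,|h_j(0)|$. It vanishes for odd $j$, and $\omega_j\lesssim(j+1)^{-1/4}$ by (2). The formula for the Hermite coefficients of a Gaussian (Belomestny et al. 2019, Proposition 12) gives

$$a_j(G_0)=\omega_j\alpha_j,\qquad \alpha_j=\sum_{l\ge1}b_l\Big(\frac{2^l}{2^l+1}\Big)^{1/2}\Big(\frac{2^l-1}{2^l+1}\Big)^{j/2}.$$

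The sequence $(\alpha_j)$ is positive and decreasing. For $j\in B_k$, (10) gives

$$\alpha_j\le\sum_{l\ge k}b_l+\sum_{l<k}b_l\,e^{-2^{k-l-1}}\lesssim b_k.\tag{11}$$

Hence $\sum_jj^sa_j^2(G_0)\lesssim\sum_k2^{k(s+1/2)}b_k^2\lesssim1$. This proves the first assertion.

*Step 2: case (a).* Take $G=G_0+G_0^*/\sqrt{2\pi}$. The added function is positive, with integral $\sqrt{2\pi}\sum_{l\geq1}b_l\lesssim1$. Also $a_j(G)=(1+i^j)a_j(G_0)$, which vanishes unless $4$ divides $j$.

*Step 3: case (b).* Let $p_j=\mathbb P(j\in Z)\le1/2$ and $\xi_j=\mathbf 1_{j\notin Z}/(1-p_j)-1$. Thus $\mathbb E\xi_j=0$ and $|\xi_j|\le1$. For $M\in B_k$, put
$$\Sigma_{k,M}=\sum_{j=2^k}^M\omega_j\xi_jh_j.$$
Let $\zeta=\min(1/8,(1-\beta)/3)$. We claim that, almost surely,

$$\max_{M\in B_k}\ \sup_{|x|\le2^{k/2+2}}|\Sigma_{k,M}(x)|\lesssim2^{-\zeta k}\quad\text{for all }k.\tag{12}$$

This event does not depend on $b$.

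Fix $x$ and $M$, and let $p=2/\Delta_k$. A cell of $B_k$ contributes $-(Y-\mathbb EY)/(1-p)$ to $\Sigma_{k,M}(x)$, where $Y=\omega_zh_z(x)\mathbf 1_{z\le M}$ and $z$ is the even integer drawn in that cell. These contributions are independent, centred and bounded by $O(2^{-k/4})$. By (3), their total variance is at most
$$4p\sum_{j\in B_k}\omega_j^2h_j^2(x)\lesssim2^{-(1-\beta)k}.$$
Bernstein's inequality gives $\mathbb P(|\Sigma_{k,M}(x)|>2^{-\zeta k})\le2\exp(-c'2^{\zeta k})$ for some $c'>0$.

By (1) and (2), $\|\Sigma_{k,M}'\|_\infty\lesssim2^{3k/2}$. So it suffices to consider $x$ in a grid of mesh $2^{-2k}$. There are then $O(2^{4k})$ pairs $(x,M)$, and (12) follows from the Borel–Cantelli lemma.

Now set
$$G_1=\sum_j\alpha_j\omega_j(1+\xi_j)h_j=G_0+\sum_kE_k,\qquad E_k=\sum_{j\in B_k}\alpha_j\omega_j\xi_jh_j.$$
The coefficients of $G_1$ vanish on $Z$ and are at most twice those of $G_0$. Fix $x$ and let $y=1+|x|$.

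- If $2^{k/2+2}\ge|x|$, then $2^{k/2}\ge y/5$, so $b_k\lesssim b(y)$. Summation by parts, (11) and (12) give $|E_k(x)|\lesssim b(y)2^{-\zeta k}$.
- The other blocks contain at most $x^2$ indices in all, and each satisfies $2(2j+1)<x^2$. By (2) and (11), their total contribution is $\lesssim b(1)x^2e^{-c_0x^2}\le b(y)y^{A+2}e^{-c_0x^2}$.

Altogether, $|G_1(x)-G_0(x)|\lesssim y^{-2\zeta}b(y)$. Thus $\int|G_1|\lesssim1$, and $G_1(x)\gtrsim b(1+|x|)$ outside a compact interval that does not depend on $b$. On that interval $G_1$ is bounded below and $b\lesssim1$, uniformly in $b$. Since $0\notin Z$, the function $G=G_1+Ch_0$ has the required properties for $C$ large. □

### 5.6 Proof of Theorem 3(ii) and Theorem 4

The upper bound in Theorem 4 follows from Theorem 3(i). We prove the two lower bounds together.

*Step 1: a family of densities.* Take a profile $b$, the function $G$ of Lemma 3, a finite set $\mathcal K$ of integers $k\ge k_1$ with $k_1$ a large constant, and numbers $\varepsilon_k>0$ such that

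$$\sum_{k\in\mathcal K}\frac{\varepsilon_k}{b(\rho_k)}\le\frac12,\qquad\sum_{k\in\mathcal K}2^{ks}\varepsilon_k^2\rho_k\le1.\tag{13}$$

Let $\phi$ be the standard Gaussian density, which is a multiple of $h_0$. For $\mathbf u=(u_k)\in\prod_{k\in\mathcal K}\mathcal U_k$ and a small constant $\eta>0$, set

$$f_{\mathbf u}=\Big(1-\eta\int G\Big)\phi+\eta\Big(G+\sum_{k\in\mathcal K}\varepsilon_ku_k\Big).\tag{14}$$

Then $\int f_{\mathbf u}=1$. By (10) and $\rho_k\geq1$,

$$(1+|x|/\rho_k)^{-A}\le b(1+|x|)/b(\rho_k).\tag{15}$$

With Lemma 2 and (13), this gives $f_{\mathbf u}(x)\ge\eta\,b(1+|x|)/2$, provided that $\eta\int G\le1$. Since $\|u_k\|^2\le\rho_k$, we also have $\sum_jj^sa_j^2(f_{\mathbf u})\lesssim\eta^2$.

Therefore $f_{\mathbf u}\in\mathcal D^s(L)$ for $\eta$ small, independently of $b$ and $\mathcal K$. All these densities have the same coefficients on $Z$, so those coefficients carry no information on $\mathbf u$. In the setting of Theorem 4, they all belong to $\mathcal D_Z^s(L)$.

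*Step 2: Fano's inequality in each block.* Choose
$$\varepsilon_k^2=b(\rho_k)2^{k/2}/n.$$
Suppose that $\mathbf u$ and $\mathbf v$ differ only in their $k$-th component. By (15), the Kullback divergence between the corresponding sample distributions is at most

$$n\int\frac{(f_{\mathbf u}-f_{\mathbf v})^2}{f_{\mathbf v}}\le\frac{8n\eta\,\varepsilon_k^2}{b(\rho_k)}\int(1+|x|/\rho_k)^{-A}dx\le16\,\eta\,2^{k\beta}.$$

Give $\mathbf u$ the uniform distribution and condition on its other components. By Fano's inequality (see Tsybakov 2009), any rule for recovering $u_k$ errs with probability at least
$$1-\frac{16\eta2^{k\beta}+\log2}{\log|\mathcal U_k|}.$$
This is at least $1/2$ if $\eta$ is small and $k_1$ is large.

Let $P_k$ be the projection on $\mathrm{span}(h_j:j\in B_k)$. Apply the bound to the minimum distance rule based on $P_k\hat f$, for an arbitrary estimator $\hat f$. By Lemma 2, the average of $\mathbb E\|P_k(\hat f-f_{\mathbf u})\|^2$ over $\mathbf u$ is $\gtrsim\varepsilon_k^2\rho_k$. The blocks are orthogonal, so under (13),

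$$\inf_{\hat f}\max_{\mathbf u}\mathbb E\|\hat f-f_{\mathbf u}\|^2\gtrsim\sum_{k\in\mathcal K}\varepsilon_k^2\rho_k.\tag{16}$$

*Step 3: choice of the profile.* Recall that $\rho_k^2\le2^k$ and $2^{k/2}\rho_k^{1/2-s}=2^{kd/2}$.

If $d>0$, take $\mathcal K=\{k\}$, where $k$ is the largest integer with $2^{k(s+d/2)}\le n/4$. Take the profile

$$b(y)=y^{-s-1/2}\min(y/\rho_k,\ \rho_k/y).\tag{17}$$

Then $\varepsilon_k^2\rho_k=2^{kd/2}/n$ and $\varepsilon_k^2/b^2(\rho_k)=2^{kd/2}\rho_k^{2s}/n\le1/4$. So (13) holds, and (16) is of order $n^{-2s/(2s+d)}$.

If $d=0$, take $\mathcal K=\{k\ge k_1:2^{ks}\le\sqrt n\}$ and
$$b(y)=(\log n)^{-1/2}\,y^{-s-1/2}\min(1,n/y).$$
For $k\in\mathcal K$ we have $\rho_k\le n$. Hence
$$\varepsilon_k^2\rho_k=\frac1{n\sqrt{\log n}},\qquad\frac{\varepsilon_k^2}{b^2(\rho_k)}\le\frac{2^{ks}\sqrt{\log n}}n.$$
Both sums in (13) tend to zero. Since $|\mathcal K|\asymp\log n$, (16) is of order $\sqrt{\log n}/n$.

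If $d<0$, take $\mathcal K=\{k_1\}$ and $b(y)=y^{-A}$. Then (13) holds for large $n$, and (16) is of order $1/n$. □

### 5.7 Proof of Corollary 1

(i) Here (A2) holds with $\beta=1/2$, which gives the lower bound. The uncorrected projection estimator gives the upper bound, by (3) and (7).

(ii) Here (A1) holds with $\beta=1/2$ and $D_k=o(2^{k/2})$, so $R_k\to\infty$. By (6), (7) and dominated convergence,

$$\sup_{f\in\mathcal D^s(L)}2^{-k/2}\,\mathbb E\sum_{j\in B_k}\psi_j^2(X_1)\lesssim\Big(\int_1^\infty\min(1,y/R_k)^4\,y^{-2s}dy\Big)^{1/2}\longrightarrow0.$$

Thus $W_m=o(\sqrt m)$ uniformly over the class. Taking $m=\lceil Kn^{2/(2s+1)}\rceil$ in (5) gives $\limsup_nn^{2s/(2s+1)}\mathcal R_n(Z)\le LK^{-s}$, and $K$ is arbitrary. □

### 5.8 Proof of Proposition 2

If (A2) holds for some $\beta$, it also holds for $\beta=1$, with runs of length one. Apply Lemma 2 with $\beta=1$, so that $\rho_k=2^{k/2}$. In (14), take $\mathcal K=\{k\}$, the profile (17) and $\varepsilon_k=b(\rho_k)/2$. Then (13) holds.

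For some $c'>0$, we obtain at least $\exp(c'2^k)$ elements of $\mathcal D_Z^s(L)$. Their differences lie in $\mathrm{span}(h_j:j\in B_k)$ and have squared norms $\gtrsim2^{-ks}$. The $\varepsilon$-entropy of $\mathcal D_Z^s(L)$ is therefore $\gtrsim\varepsilon^{-2/s}$. Conversely, $\mathcal D^s(L)$ lies in an ellipsoid with semi-axes of order $(j+1)^{-s/2}$, whose entropy is classically of order $\varepsilon^{-2/s}$.

Now take the smallest $k\ge k_1$ with $2^k\ge m$. The same family shows that any estimator with values in $S_m$ has maximal risk $\gtrsim m^{-s}$.

Finally, $\phi\in\mathcal D_Z^s(L)$. Under $\phi$ we have $\mathbb Eh_j(X_1)=0$ for $j\ge1$, and $\mathbb Eh_j^2(X_1)\gtrsim j^{-1/2}$ for large $j$ (Belomestny et al. 2019, proof of Proposition 2). By (A2), a fixed proportion of each large block lies outside $Z$. So the variance of $\sum_{j<m,\,j\notin Z}\hat a_jh_j$ is $\gtrsim\sqrt m/n$ for large $m$. Minimizing $m^{-s}+\sqrt m/n$ gives the lower bound, and the upper bound follows from (3) and (7). □
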